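\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{defi}{Definition}[section]
\newtheorem{theorem}[defi]{Theorem}
\newtheorem{prop}[defi]{Proposition}
\newtheorem{lemma}[defi]{Lemma}
\newtheorem{cor}[defi]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[defi]{Remark}
\newtheorem{ex}[defi]{Example}
\newtheorem{alg}[defi]{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Sym}{\mathfrak{S}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Alt}{Alt}
\DeclareMathOperator{\diag}{diag}

\title{Feedback rectification of switched linear systems\\ with prescribed simple real spectra}
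\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study pole assignment for switched linear systems of order $n$ under the requirement that the closed-loop subsystems have a common basis of eigenvectors.
A set of $n$ distinct real eigenvalues is prescribed for each subsystem, but it is left open which eigenvalues belong to the same eigenvector.
We prove that every such family of spectra can be assigned if and only if the coefficients of a polynomial kernel span the state space.
This holds for any number of subsystems and without genericity assumptions.
For one subsystem the condition is controllability, and for two it is a rank condition of Honecker, Gernandt, Wulff, Trunk and Reger.
We also determine the input ranks $m_q$ for which such systems exist; for two subsystems the answer is $m_1m_2\geq n$.
Examples show that the assignment theorem fails for a pairing fixed in advance, for multiple eigenvalues and, with real feedback, for non-real eigenvalues.
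\end{abstract}

\section{Introduction}
\label{sec:intro}

A switched linear system consists of finitely many linear subsystems, one of which is active at each time.
Placing stable poles in each subsystem separately is not enough to control it, since switching between stable dynamics can produce unbounded solutions \cite{Lib03}.
This cannot happen if the closed-loop subsystems are diagonal in one and the same basis.
Their eigenvalues then bound the decay rate for every switching signal.

Feedback designs that impose a common triangular form are developed in \cite{HaiBra13,Hai16}, with conditions on the dimensions under which almost every system admits such a form with arbitrary eigenvalues.
The stronger requirement of a common eigenbasis is called \emph{feedback rectification} by Honecker, Gernandt, Wulff, Trunk and Reger \cite{HGWTR24}.
For two subsystems they describe the assignable common eigenvectors by a polynomial matrix $P(\lambda,\mu)$ in the two eigenvalues.
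They show that \emph{some} eigenvalue pairs from a certain dense set can be assigned if and only if the coefficients of $P$ span the state space \cite[Theorem~4.5]{HGWTR24}.
Whether a \emph{given} list of eigenvalue tuples can be assigned is decided by \cite[Proposition~1]{Hai16} and, by means of Rado's theorem and directly from data, by \cite[Proposition~13]{SGHW26}.
A robust version of the latter problem is treated in \cite{GSHW26}.

None of these results guarantees that rectification is possible with the spectra the designer wants, as Wonham's theorem \cite{Won67} does for a single system.
There is a real obstacle.
In the main example of \cite{HGWTR24} both subsystems receive the spectrum $\{-1,-2,-3,-4\}$, and the eigenvalue $-1$ of each subsystem is paired with the eigenvalue $-3$ of the other.
Pairing equal eigenvalues would have failed, and for this system it fails with every stable spectrum (Example~\ref{ex:main}).
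Infeasible pairings are in fact unavoidable for a whole class of systems (Proposition~\ref{prop:mairhuber}).
The pairing, however, affects neither the spectra nor the guaranteed decay rate.
This leads to a question which, to our knowledge, has not been considered:
\begin{center}
\emph{Can a failed design always be repaired by pairing the same eigenvalues differently?}
\end{center}

In this contribution we show that, for simple real spectra, the answer is affirmative precisely under the rank condition of \cite{HGWTR24}, and we do so for any number of subsystems.
The condition thus characterizes arbitrary assignability of such spectra (Corollary~\ref{cor:main}).
More generally, the dimension of the coefficient span is the largest number of distinct real eigenvalues per subsystem that can be prescribed at will on common eigenvectors (Theorem~\ref{thm:main}).
It is easy to see that the rank condition yields \emph{almost all} spectra, because it says that a certain determinant is not the zero polynomial.
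The content of the theorem is that there is no exception.

Section~\ref{sec:prelim} states the problem.
In Section~\ref{sec:pencils} we replace $P$ by a single polynomial vector without shrinking the coefficient span, and we show that its values on a cross of axis-parallel lines are linearly independent.
Section~\ref{sec:char} proves an interpolation theorem which turns such a cross into a feasible pairing of arbitrary spectra (Theorem~\ref{thm:interp}), and deduces the main results.
Section~\ref{sec:construction} contains a design procedure and the counterexamples for multiple and non-real eigenvalues.
Section~\ref{sec:inputs} determines how many inputs are needed.

Notation: $\K$ stands for $\R$ or $\C$.
For $z=(z_1,\ldots,z_\ell)$ we write $\R[z]$ for the polynomials and $\R(z)$ for the rational functions in $z$; if $\ell=2$ we also write $z=(\lambda,\mu)$.
A polynomial vector is \emph{primitive} if its entries have greatest common divisor $1$.
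The unit vectors of $\R^\ell$ are $\varepsilon_1,\ldots,\varepsilon_\ell$, and $M^\dagger$ is the Moore--Penrose inverse of $M$.
The symmetric group on $\{1,\ldots,k\}$ is $\Sym_k$, and $\Sym_J$ is the subgroup fixing all indices outside $J$.

\section{Preliminaries and problem definition}
\label{sec:prelim}

\subsection{Problem definition}

Let $\mathcal I=\{1,\ldots,\ell\}$, and for $q\in\mathcal I$ let $A_q\in\R^{n\times n}$, $B_q\in\R^{n\times p}$ and $m_q:=\rk B_q$.
We consider
\begin{align}\label{eq:sys}
\dot x=A_{s(t)}x+B_{s(t)}u,\qquad u=F_{s(t)}x,
\end{align}
with an arbitrary piecewise constant switching signal $s$ taking values in $\mathcal I$.

\begin{defi}\label{def:assign}
A list of points $z^1,\ldots,z^k\in\K^\ell$ is \emph{admissible} over $\K$ if there are $F_q\in\K^{p\times n}$ and linearly independent $v_1,\ldots,v_k\in\K^n$ with
\begin{align}\label{eq:eig}
(A_q+B_qF_q)v_i=z^i_q\,v_i\qquad\text{for all $q\in\mathcal I$ and $i=1,\ldots,k$.}
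\end{align}
Let $\Lambda_1,\ldots,\Lambda_\ell\subset\K$ be sets of $k$ distinct numbers each.
A \emph{matching} of these sets is a list $z^1,\ldots,z^k$ with $\{z_q^1,\ldots,z_q^k\}=\Lambda_q$ for all $q$.
The family $(\Lambda_q)$ is \emph{assignable} over $\K$ if it has an admissible matching.
The system \eqref{eq:sys} is \emph{freely rectifiable} if every family of $n$-element subsets of $\R$ is assignable over $\R$.
\end{defi}

If \eqref{eq:eig} holds over $\R$ with $k=n$ and all $z^i_q\leq-\gamma<0$, then $V=[v_1\ \cdots\ v_n]$ diagonalizes all closed-loop matrices.
Hence $\|V^{-1}x(t)\|\leq e^{-\gamma t}\|V^{-1}x(0)\|$ for every switching signal.
Our aim is to characterize the freely rectifiable systems.
The problem is algebraic, so the results apply to discrete time as well.

\subsection{Preliminary results}

Choose $C_q\in\R^{(n-m_q)\times n}$ with $\ker C_q=\im B_q$ and put
\begin{align}\label{eq:R}
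R(z):=\begin{bmatrix}C_1(z_1I-A_1)\\ \vdots\\ C_\ell(z_\ell I-A_\ell)\end{bmatrix}.
\end{align}
In the notation of \cite{HGWTR24} we have $\ker R(z)=\bigcap_q\im N_q(z_q)$.
The next lemma is Moore's eigenvector assignment \cite{Moo76} applied to each subsystem; see \cite[Proposition~3.3]{HGWTR24} and \cite[Corollary~10, Lemma~12]{SGHW26}.

\begin{lemma}\label{lem:moore}
A list $z^1,\ldots,z^k\in\K^\ell$ is admissible over $\K$ if and only if there are linearly independent vectors $v_i\in\ker R(z^i)\subseteq\K^n$.
In this case \eqref{eq:eig} holds for
\begin{align}\label{eq:F}
F_q=B_q^\dagger\big(V\diag(z_q^1,\ldots,z_q^k)-A_qV\big)V^\dagger,\qquad V=[v_1\ \cdots\ v_k].
\end{align}
\end{lemma}
\begin{proof}
Multiplying \eqref{eq:eig} by $C_q$ gives necessity.
Conversely, the columns of the matrix in parentheses lie in $\im B_q$, and $V^\dagger V=I_k$.
\end{proof}

\section{Separated pencils and their coefficient spaces}
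\label{sec:pencils}

The property of $R$ that matters is that each row involves only one variable and has degree at most one.

\begin{defi}\label{def:pencil}
A polynomial matrix $S(z)$ with $n$ columns is a \emph{separated pencil} if its rows can be grouped into possibly empty blocks $S_q(z_q)=z_qE_q-G_q$, $q\in\mathcal I$, with constant real matrices $E_q,G_q$.
Its \emph{nullity} $r$ is the dimension of its kernel over $\R(z)$.
A point $a\in\K^\ell$ is \emph{regular} if $\rk S(a)=n-r$.
The \emph{coefficient space} $\cR(S)\subseteq\R^n$ is the span of the coefficient vectors of all $w\in\R[z]^n$ with $Sw=0$.
For the system \eqref{eq:sys} we set $\cR:=\cR(R)$.
\end{defi}

Clearing denominators shows that, for $\alpha\in\R^n$,
\begin{align}\label{eq:perp}
\alpha\perp\cR(S)\quad\Longleftrightarrow\quad \alpha^\top w=0\ \text{ for all $w\in\R(z)^n$ with $Sw=0$.}
\end{align}
Therefore $\cR(S)$ is spanned by the columns of the coefficient matrices of any polynomial matrix $P$ whose columns span the kernel of $S$ over $\R(z)$.
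For $\ell=1$ we may take $P=\adj(z_1I-A_1)B_1$, so $\cR$ is the controllable subspace.
For $\ell=2$ the equality $\cR=\R^n$ is the rank condition of \cite[Theorem~4.5]{HGWTR24}.
We shall also use that the values of a polynomial vector span the same space as its coefficients.

\begin{lemma}\label{lem:regular}
If $a\in\K^\ell$ is regular for $S$, then $\ker S(a)\subseteq\Span_\K\cR(S)$.
\end{lemma}
\begin{proof}
Take a minor of order $n-r$ which does not vanish at $a$.
Its rows span the row space of $S$ over $\R(z)$.
Cramer's rule therefore gives $r$ polynomial kernel vectors of $S$ whose values at $a$ are linearly independent.
These values form a basis of $\ker S(a)$.
\end{proof}

\begin{ex}\label{ex:main}
The system of \cite[Examples~3.5 and~5.5]{HGWTR24} has $n=4$, $m_1=3$ and $m_2=2$.
Its pencil and a vector spanning the kernel are
\[
R=\begin{bmatrix}0&-1&2&\lambda\\ \mu&0&-1&0\\ 0&-2&-\mu-1&\mu\end{bmatrix},\qquad
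v=\begin{bmatrix}2\lambda-\mu\\ -\mu(\lambda+2\mu+\lambda\mu)\\ \mu(2\lambda-\mu)\\ -\mu(\mu+5)\end{bmatrix}.
\]
The entries of $v$ are linearly independent polynomials, so $\cR=\R^4$.
Up to sign they are the maximal minors of $R$.
Hence $v(\lambda,\mu)$ spans $\ker R(\lambda,\mu)$ at all points except $(0,0)$ and $(-\frac52,-5)$.
We have
\[
\begin{bmatrix}5&0&1&1\end{bmatrix}v(\lambda,\mu)=2(\lambda-\mu)(\mu+5).
\]
Consequently, if both subsystems are to have the same spectrum and it does not contain $0$, then pairing each eigenvalue with itself is never admissible.
\end{ex}

We first reduce the nullity to one.
This step plays the role of Heymann's reduction to a single input \cite{Hey68}.
The dimension count in the proof is the usual one for general sections of a vector bundle, cf.\ \cite{Ser58}.

\begin{prop}\label{prop:reduction}
Let $S$ be a separated pencil of nullity $r\geq2$.
For all $(c,d)\in\R^n\times\R^n$ outside a proper algebraic subset, appending the row $(z_1c-d)^\top$ to $S$ gives a separated pencil $S'$ of nullity $r-1$ with $\cR(S')=\cR(S)$.
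\end{prop}
\begin{proof}
Let $\mathcal G$ be the kernel of $S$ over $\R(z)$.
Scale a basis $w_1,\ldots,w_r$ of $\mathcal G$ so that $\omega:=w_1\wedge\cdots\wedge w_r$, the vector of maximal minors of $[w_1\ \cdots\ w_r]$, is polynomial and primitive.
It is then primitive over $\C$ as well, so its zero set $Z\subset\C^\ell$ has dimension at most $\ell-2$.
Here and below a set of negative dimension is empty.
For $\xi\in\R(z)^n$ consider the contraction
\[
\iota_\xi\omega=\sum_{j=1}^r(-1)^{j-1}(\xi^\top w_j)\;w_1\wedge\cdots\wedge w_{j-1}\wedge w_{j+1}\wedge\cdots\wedge w_r .
\]
Its coordinates are bilinear forms in the coordinates of $\xi$ and $\omega$, and $\iota_\xi\omega=0$ if and only if $\xi^\top$ vanishes on $\mathcal G$.
Put $\xi=z_1c-d$ and $D=\deg_{z_1}\omega$.
We claim that for $(c,d)$ outside a proper algebraic set
\begin{itemize}
\item[(a)] $\iota_\xi\omega$ has degree $D+1$ in $z_1$;
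\item[(b)] $\iota_\xi\omega$ is primitive.
\end{itemize}
Let $\omega_D\neq0$ be the coefficient of $z_1^D$ in $\omega$.
The coefficient of $z_1^{D+1}$ in $\iota_\xi\omega$ is $\iota_c\omega_D$, which vanishes only for $c$ in a proper subspace.
This gives (a).

For $a\in\C^\ell\setminus Z$ the linear map $\eta\mapsto\iota_\eta\omega(a)$ on $\C^n$ has rank at least $r$.
Indeed, if the coordinate of $\omega(a)$ with index set $J$ is nonzero, then the unit vectors with indices in $J$ have independent images.
Therefore
\[
\big\{(a,c,d)\in(\C^\ell\setminus Z)\times\C^{2n}\ :\ \iota_{a_1c-d}\,\omega(a)=0\big\}
\]
has dimension at most $\ell+2n-r$.
By the theorem on fibre dimensions, its fibre over $(c,d)$ has dimension at most $\ell-r\leq\ell-2$ for all $(c,d)$ outside a proper algebraic subset of $\C^{2n}$.
For these $(c,d)$ the zero set of $\iota_\xi\omega$, which is the union of $Z$ and the fibre, contains no hypersurface.
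Since a proper algebraic subset of $\C^{2n}$ meets $\R^{2n}$ in a proper algebraic subset, (b) follows.

By (a), the kernel $\mathcal G'=\{w\in\mathcal G:\xi^\top w=0\}$ of $S'$ has dimension $r-1$.
Clearly $\cR(S')\subseteq\cR(S)$.
Let $\alpha\perp\cR(S')$.
By \eqref{eq:perp} the functional $\alpha^\top$ vanishes on $\mathcal G'$, so it agrees on $\mathcal G$ with $g\,\xi^\top$ for some $g\in\R(z)$.
Thus
\[
\iota_\alpha\omega=g\,\iota_\xi\omega .
\]
The left-hand side is a polynomial vector of degree at most $D$ in $z_1$.
By (b), $g$ is a polynomial, and then (a) forces $g=0$.
Hence $\alpha\perp\cR(S)$.
\end{proof}

Given integers $e_1,\ldots,e_\ell\geq0$, the \emph{cross} with centre $a\in\K^\ell$ and arms $e_q$ is the set
\begin{align}\label{eq:cross}
X=\{a\}\cup\{a+j\varepsilon_q\ :\ q\in\mathcal I,\ 1\leq j\leq e_q\}.
\end{align}
It has $1+\sum_qe_q$ points.

\begin{prop}\label{prop:cross}
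Let $S$ be a separated pencil of nullity one, let $v\in\R[z]^n$ be a primitive kernel vector, and put $e_q=\deg_{z_q}v$.
For all $a\in\R^\ell$ outside a proper algebraic subset, the values of $v$ at the points of the cross \eqref{eq:cross} are linearly independent.
\end{prop}
\begin{proof}
Fix $q$ and let $\F$ be the field of real rational functions in the variables other than $z_q$.
Over $\F$ write $S=z_qE-G$ and $v=\sum_{j=0}^{e_q}x_jz_q^j$.
Since $v$ is primitive, we have $x_0\neq0$, and by Gauss's lemma every nonzero kernel vector in $\F[z_q]^n$ has degree at least $e_q$.

The vectors $x_0,\ldots,x_{e_q}$ are linearly independent over $\F$.
This is a classical fact about singular pencils \cite[Chapter~XII]{Gan59}, and we include the argument.
Put $x_j=0$ for all other integers $j$, so that $Sv=0$ reads $Gx_j=Ex_{j-1}$ for all $j\in\mathbb Z$.
Suppose that $\sum_{i=0}^k\gamma_ix_i=0$ with $k\leq e_q$ and $\gamma_k\neq0$.
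The sequence $y_j=\sum_{i=0}^k\gamma_ix_{i+j}$ satisfies the same recursion.
Moreover $y_0=0$, $y_{-k}=\gamma_kx_0\neq0$, and $y_j=0$ for $j<-k$.
Hence $\sum_{j=-k}^{-1}y_jz_q^{j+k}$ is a nonzero kernel vector of degree less than $e_q$, a contradiction.

Now let $a$ be a regular point such that, for every $q$, these coefficient vectors stay independent when the other variables are replaced by the coordinates of $a$.
This excludes only a proper algebraic set.
As Vandermonde matrices are invertible, the vectors $v(a+j\varepsilon_q)$, $0\leq j\leq e_q$, form a basis of a subspace $\mathcal W_q$.
In particular $v(a)\neq0$, and $\ker S(a)=\R\,v(a)$.
Since $S$ is separated,
\[
S_q(a_q)\,\mathcal W_{q'}=\{0\}\qquad\text{for all $q'\neq q$.}
\]
Write a linear relation between the values of $v$ on $X$ as $\sum_qw_q=0$ with $w_q\in\mathcal W_q$, where the term containing $v(a)$ is included in $w_1$.
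Applying $S_q(a_q)$ gives $S_q(a_q)w_q=0$.
Thus $w_q$ is annihilated by all blocks of $S(a)$, and so $w_q\in\R\,v(a)$.
Therefore the coefficients of all $v(a+j\varepsilon_q)$ with $j\geq1$ vanish, and then so does the coefficient of $v(a)$.
\end{proof}

Applying Proposition~\ref{prop:reduction} repeatedly and then Proposition~\ref{prop:cross} gives the following.

\begin{cor}\label{cor:section}
If $\cR\neq\{0\}$, then there is $v\in\R[z]^n$ with $Rv=0$ whose values span $\cR$ and are linearly independent on a cross with arms $e_q=\deg_{z_q}v$.
\end{cor}

\section{Characterization of free rectifiability}
\label{sec:char}

A cross repeats each coordinate of its centre many times, so it is far from being a matching.
The link between the two is antisymmetrization.
For $t\in\K^k$ and $\sigma\in\Sym_k$ put $t^\sigma=(t_{\sigma(1)},\ldots,t_{\sigma(k)})$, so that $(t^\tau)^\sigma=t^{\tau\sigma}$.
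For a polynomial $f$ in $t$ and $J\subseteq\{1,\ldots,k\}$ define
\[
(\Alt_Jf)(t):=\sum_{\tau\in\Sym_J}\sgn(\tau)f(t^\tau).
\]
An \emph{ordering} of a $k$-element set $\Lambda$ is a vector $t$ with $\{t_1,\ldots,t_k\}=\Lambda$.
The next lemma uses a Vandermonde factor to enforce distinct values, a device familiar from the polynomial method \cite{Alo00}.

\begin{lemma}\label{lem:alt}
Let $f\in\K[t_1,\ldots,t_k]$ have degree at most $e$ in each variable and vanish at all orderings of a $k$-element set $\Lambda\subset\K$.
Then $\Alt_Jf$ is the zero polynomial for every $J$ with $|J|=e+1$.
\end{lemma}
\begin{proof}
The polynomial $\Alt_Jf$ also vanishes at all orderings and has degree at most $e$ in each variable.
It is alternating in the variables indexed by $J$, so
\[
\Alt_Jf=g\prod_{i,j\in J,\ i<j}(t_j-t_i)
\]
for a polynomial $g$.
The product already has degree $e$ in each of its variables.
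Hence $g$ depends only on the $k-e-1$ variables outside $J$, with degree at most $e$ in each.

Suppose that $g\neq0$.
We substitute distinct elements of $\Lambda$ for these variables, one at a time.
At each step at least $e+2$ elements are unused, and at most $e$ of them turn the current polynomial into zero.
So we can end with a nonzero value of $g$.
Assigning the remaining $e+1$ elements to the variables in $J$ gives an ordering at which $\Alt_Jf\neq0$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:interp}
Let $v\in\K[z]^k$ satisfy $\deg_{z_q}v\leq e_q$ for $q\in\mathcal I$.
Assume that the values of $v$ span $\K^k$ and are linearly independent on a cross with arms $e_q$.
Then any $k$-element sets $\Lambda_1,\ldots,\Lambda_\ell\subset\K$ have a matching $z^1,\ldots,z^k$ for which $v(z^1),\ldots,v(z^k)$ is a basis of $\K^k$.
\end{theorem}
\begin{proof}
For each $q$ introduce variables $t_q=(t_{q1},\ldots,t_{qk})$, and let
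\begin{align}\label{eq:Delta}
\Delta(t_1,\ldots,t_\ell):=\det\big[\,v(t_{11},\ldots,t_{\ell1})\ \ \cdots\ \ v(t_{1k},\ldots,t_{\ell k})\,\big].
\end{align}
Then $\Delta\in\mathcal P_1\otimes\cdots\otimes\mathcal P_\ell$, where $\mathcal P_q$ is the space of polynomials in $t_q$ of degree at most $e_q$ in each variable.
Let $\mathcal Z_q\subseteq\mathcal P_q$ be the kernel of the linear map that evaluates a polynomial at all orderings of $\Lambda_q$.

Suppose that no matching yields a basis.
Then $\Delta$ lies in the kernel of the tensor product of these $\ell$ evaluation maps.
Choosing a complement of $\mathcal Z_q$ in each $\mathcal P_q$ identifies this kernel, and we get
\begin{align}\label{eq:decomp}
\Delta\in\sum_{q=1}^\ell\mathcal P_1\otimes\cdots\otimes\mathcal P_{q-1}\otimes\mathcal Z_q\otimes\mathcal P_{q+1}\otimes\cdots\otimes\mathcal P_\ell .
\end{align}
We construct a linear functional which vanishes on the right-hand side but not at $\Delta$.

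Extend the cross to a list of points $b^1,\ldots,b^k\in\K^\ell$ at which the values of $v$ form a basis.
Let $b_q=(b^1_q,\ldots,b^k_q)$ be the vector of their $q$-th coordinates, and define
\[
\Phi(f):=\sum_{\sigma\in\Sym_k}\sgn(\sigma)\,f(b_1^\sigma,\ldots,b_\ell^\sigma).
\]
Applying the same permutation to all $t_q$ permutes the columns in \eqref{eq:Delta}.
Hence
\begin{align}\label{eq:factorial}
\Phi(\Delta)=k!\,\det\big[\,v(b^1)\ \cdots\ v(b^k)\,\big]\neq0 .
\end{align}

Now fix $q$ and let $f=f_1(t_1)\cdots f_\ell(t_\ell)$ with $f_q\in\mathcal Z_q$.
Let $J$ be the set of indices of the $e_q+1$ points $a,a+\varepsilon_q,\ldots,a+e_q\varepsilon_q$ of the cross.
These points differ only in the $q$-th coordinate, so $b_{q'}^\tau=b_{q'}$ for all $\tau\in\Sym_J$ and $q'\neq q$.
The contribution of a coset $\Sym_J\sigma$ to $\Phi(f)$ is therefore
\[
\sgn(\sigma)\,\Big(\prod_{q'\neq q}f_{q'}(b_{q'}^\sigma)\Big)\sum_{\tau\in\Sym_J}\sgn(\tau)\,f_q(b_q^{\tau\sigma}).
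\]
The last sum equals $(\Alt_Jg)(b_q)$, where $g(t_q):=f_q(t_q^\sigma)$.
Since $g\in\mathcal Z_q$, it is zero by Lemma~\ref{lem:alt}.
Thus $\Phi(f)=0$.
Such products span the right-hand side of \eqref{eq:decomp}, so $\Phi(\Delta)=0$, contradicting \eqref{eq:factorial}.
\end{proof}

\begin{remark}
The assumption on the cross cannot be dropped.
The values of $v=(1,\lambda\mu)^\top$ span $\R^2$, but both matchings of $\Lambda_1=\Lambda_2=\{1,-1\}$ fail.
The theorem also depends on the characteristic of the field, which enters through the factor $k!$ in \eqref{eq:factorial}.
Over the field $\F_3$ every permutation is an affine map, so the conclusion is false for $v=(1,\lambda,\mu)^\top$ and $\Lambda_1=\Lambda_2=\F_3$.
\end{remark}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $(A_q,B_q)\in\R^{n\times n}\times\R^{n\times p}$, $q\in\mathcal I$, be arbitrary, let $\K\in\{\R,\C\}$, and put $\rho=\dim\cR$.
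\begin{itemize}
\item[\rm(a)] Every family of $\rho$-element sets $\Lambda_1,\ldots,\Lambda_\ell\subset\K$ is assignable over $\K$, with common eigenvectors that form a basis of $\Span_\K\cR$.
\item[\rm(b)] If $k>\rho$, then the assignable families of $k$-element sets, listed in any order, lie in a proper algebraic subset of $\K^{\ell\times k}$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) We may assume that $\rho\geq1$.
Write the vector $v$ of Corollary~\ref{cor:section} in a basis of $\cR$.
Theorem~\ref{thm:interp} with $k=\rho$ gives a matching for which the vectors $v(z^i)\in\ker R(z^i)$ form a basis of $\Span_\K\cR$.
It is admissible by Lemma~\ref{lem:moore}.

(b) Let $r$ be the nullity of $R$, and let $\delta\in\R[z]$ be a nonzero minor of $R$ of order $n-r$, with $\delta=1$ if $r=n$.
The product
\begin{align}\label{eq:product}
\prod_{a\in\Lambda_1\times\cdots\times\Lambda_\ell}\delta(a)
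\end{align}
is a nonzero polynomial in the $k\ell$ eigenvalues.
Where it does not vanish, every point of every matching is regular.
By Lemmas~\ref{lem:moore} and~\ref{lem:regular} all candidate eigenvectors then lie in $\Span_\K\cR$, so no $k$ of them are independent.
\end{proof}

\begin{cor}\label{cor:main}
For the system \eqref{eq:sys} the following are equivalent.
\begin{itemize}
\item[\rm(i)] $\cR=\R^n$.
\item[\rm(ii)] The system is freely rectifiable: for any sets $\Lambda_q$ of $n$ distinct real numbers there are real $F_q$ such that the matrices $A_q+B_qF_q$ have the spectra $\Lambda_q$ and a common basis of eigenvectors.
\item[\rm(iii)] The same holds for any sets of $n$ distinct complex numbers, with complex $F_q$.
\item[\rm(iv)] The families of $n$-element sets assignable over $\R$ do not form a null set in $\R^{\ell\times n}$.
\item[\rm(v)] At least one list of $n$ regular points is admissible.
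\end{itemize}
\end{cor}
\begin{proof}
Theorem~\ref{thm:main}(a) shows that (i) implies (ii), (iii) and (iv).
Applied to sets for which \eqref{eq:product} is nonzero, it also gives (v).
Each of (ii)--(iv) implies (i) by Theorem~\ref{thm:main}(b), and (v) implies (i) by Lemmas~\ref{lem:moore} and~\ref{lem:regular}.
\end{proof}

\begin{remark}
A system with $\rho<n$ may still be rectifiable for special eigenvalues.
This happens in \cite[Example~5.6]{HGWTR24}, where $n=4$ and $\rho=2$.
Given any rectification with real eigenvalues, select $n-\rho$ of its eigenvectors that span a complement of $\cR$.
By Theorem~\ref{thm:main}(a) and Lemma~\ref{lem:moore} one can keep these eigenvectors with their eigenvalues, and replace the other eigenvalues of each subsystem by any $\rho$ distinct real numbers.
\end{remark}

The need to choose the matching is not a peculiarity of Example~\ref{ex:main}.
The following proof adapts Mairhuber's argument of interchanging two points \cite{Mai56}.

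\begin{prop}\label{prop:mairhuber}
Let $\cR=\R^n$, let $R$ have nullity one, and let $m_q<n$ for at least two indices $q$.
Then every nonempty open set $\mathcal O\subseteq\R^\ell$ contains a matching of $n$-element sets which is not admissible.
\end{prop}
\begin{proof}
Let $v$ be a primitive kernel vector of $R$, and define $\Delta$ by \eqref{eq:Delta} with $k=n$.
If $v$ does not depend on $z_q$, then $C_q(z_qI-A_q)v=0$ gives $C_qv=0$, and hence $m_q=n$.
So at least two arms of the cross in Proposition~\ref{prop:cross} are positive.
For every $q$ this cross therefore contains two points with the same $q$-th coordinate.
Extending it to $n$ points with independent values and reordering them, we see that $\Delta$ does not vanish identically on any of the hyperplanes $t_{qi}=t_{qj}$, $i\neq j$.
The zeros of $\Delta$ on these hyperplanes thus form an algebraic set $Y$ of codimension at least two.

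Shrink $\mathcal O$ to a ball on which $v(a)$ spans $\ker R(a)$.
The set $\mathcal O^n\setminus Y$ is connected.
The polynomial $\Delta$ takes both signs on it, because interchanging two points reverses the sign.
Hence $\Delta$ has a zero in $\mathcal O^n\setminus Y$.
This zero lies on none of the hyperplanes, so it is a matching of $n$-element sets.
It is not admissible by Lemma~\ref{lem:moore}.
\end{proof}

\section{Construction of the feedback}
\label{sec:construction}

If $\cR=\R^n$, then $\Delta$ is not the zero polynomial, so for almost all spectra the first matching one tries is admissible.
The following procedure covers the remaining spectra as well.
It keeps the cross in reserve while most eigenvalues are matched greedily, in the manner of the absorbing method in combinatorics \cite{RRS06}.

\begin{alg}\label{alg:F}
Let $\Lambda_1,\ldots,\Lambda_\ell$ be sets of $n$ distinct real numbers.
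\begin{itemize}
\setlength{\itemindent}{2em}
\item[\bfseries Step 1] Compute a polynomial basis of the kernel of \eqref{eq:R} and check that $\cR=\R^n$.
\item[\bfseries Step 2] Use Propositions~\ref{prop:reduction} and~\ref{prop:cross} to find $v$ and a cross $X$ as in Corollary~\ref{cor:section}. Put $h=|X|$.
\item[\bfseries Step 3] While more than $h$ eigenvalues per subsystem are unused, select a tuple $z$ of unused eigenvalues such that $v(z)$ lies outside the span of $v(X)$ and the vectors selected before.
\item[\bfseries Step 4] Run through the matchings of the remaining eigenvalues until their $h$ vectors complete those of Step~3 to a basis.
\item[\bfseries Step 5] Compute $F_1,\ldots,F_\ell$ from \eqref{eq:F}.
\end{itemize}
\end{alg}

\begin{prop}
If $\cR=\R^n$, then Algorithm~\ref{alg:F} succeeds, whichever tuples are selected in Step~3.
For $\ell=2$ we have $h\leq\min\{n,\,m_1+m_2-1\}$.
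\end{prop}
\begin{proof}
Suppose that $k>h$ eigenvalues per subsystem are unused.
The span in Step~3 has dimension $h+n-k<n$, so it is orthogonal to some $\alpha\neq0$.
The polynomial $\alpha^\top v$ is nonzero and has degree less than $k$ in each variable.
It therefore cannot vanish on the product of the unused sets, and a suitable tuple exists.

After Step~3, pass to the quotient of $\R^n$ by the span of the $n-h$ selected vectors.
The images of the values of $v$ on $X$ form a basis of this quotient, so Step~4 succeeds by Theorem~\ref{thm:interp} with $k=h$.

Clearly $h\leq n$.
Let $\ell=2$.
By the proof of Proposition~\ref{prop:cross}, the $e_1+1$ coefficients of $v$ with respect to $\lambda$ are independent over $\R(\mu)$.
They lie in the $m_2$-dimensional kernel of $C_2(\mu I-A_2)$.
Hence $e_1\leq m_2-1$, and likewise $e_2\leq m_1-1$.
\end{proof}

\begin{ex}
In Example~\ref{ex:main} we have $(e_1,e_2)=(1,2)$ and $h=4$, so Step~3 is void.
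For $\Lambda_1=\Lambda_2=\{-1,-2,-3,-4\}$ the matching used in \cite{HGWTR24} is
$(-1,-3)$, $(-2,-2)$, $(-3,-1)$, $(-4,-4)$.
It gives
\[
V=\begin{bmatrix}1&-2&-5&-4\\ -12&-4&-2&16\\ -3&4&5&16\\ 6&6&4&4\end{bmatrix},\qquad\det V=128 .
\]
By Corollary~\ref{cor:main}, one of the $24$ matchings is admissible for any two sets of four real numbers.

The eigenvalues must be distinct for this to hold.
Consider the lists $(-1,-1,-1,-2)$ for the first subsystem and $(-1,-1,-2,-2)$ for the second.
Each can be assigned separately with a diagonalizable closed loop.
Indeed, the kernels of the first row of $R$ at $\lambda=-1,-2$ are different hyperplanes, and the kernels of the last two rows at $\mu=-1,-2$ are complementary planes.
But every pairing of the two lists contains $(-1,-1)$ or $(-1,-2)$ twice, and $\ker R$ is one-dimensional at both points.
\end{ex}

\begin{ex}
In Corollary~\ref{cor:main}(iii) the feedback cannot always be chosen real, even if the spectra are equal and closed under conjugation.
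Let $n=3$, with $\dot x_1=x_2$ in the first subsystem, $\dot x_1=x_3$ in the second, and $\dot x_2=u_1$, $\dot x_3=u_2$ in both.
Then $\ker R(\lambda,\mu)$ is spanned by $(1,\lambda,\mu)^\top$ at every point, and $\cR=\R^3$.
Take $\Lambda_1=\Lambda_2=\{-1,-1+\mathrm i,-1-\mathrm i\}$.
With real feedback, the eigenvector of the first closed loop for $-1$ can be chosen real, so it must be matched with $\mu=-1$.
The two remaining matchings lie on the lines $\mu=\lambda$ and $\mu=-2-\lambda$.
In both cases the three eigenvectors are linearly dependent.
\end{ex}

\section{A note on the number of inputs}
\label{sec:inputs}

For two subsystems, a parameter count leads in \cite{HGWTR24} to the requirement $m_1+m_2\geq n+1$.
Particular systems can be freely rectifiable with far fewer inputs, and we now determine the exact range.
Call $L\subset\N_0^\ell$ a \emph{lower set} if $\beta\in L$ and $\beta_q>0$ imply $\beta-\varepsilon_q\in L$.
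Put $L_q=\{\beta\in L:\beta_q=0\}$.

\begin{theorem}\label{thm:inputs}
Let $1\leq m_q\leq n$ for $q\in\mathcal I$.
A freely rectifiable system of order $n$ with $\rk B_q=m_q$ exists if and only if there is a lower set $L$ with $|L|=n$ and $|L_q|\leq m_q$ for all $q$.
In particular, every such system satisfies
\begin{align}\label{eq:LW}
m_1m_2\cdots m_\ell\geq n^{\ell-1},
\end{align}
and for $\ell=2$ such a system exists if and only if $m_1m_2\geq n$.
\end{theorem}
\begin{proof}
Let the system be freely rectifiable.
By Corollaries~\ref{cor:main} and~\ref{cor:section} there is $v\in\R[z]^n$ with $Rv=0$ whose coefficients span $\R^n$.
Its partial derivatives $\partial^\beta v$ span $\R(z)^n$, since their values at $0$ span $\R^n$.
We select a basis among them, as is done for generalized Wronskians.
Order $\N_0^\ell$ by total degree and then lexicographically.
Let $L$ be the set of those $\beta$ for which $\partial^\beta v$ is not an $\R(z)$-linear combination of earlier derivatives.
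Then $|L|=n$.
Differentiating a linear relation shows that $\beta\notin L$ implies $\beta+\varepsilon_q\notin L$, so $L$ is a lower set.
For $\beta\in L_q$ we have $C_q(z_qI-A_q)\partial^\beta v=0$.
The kernel of $C_q(z_qI-A_q)$ over $\R(z)$ has dimension $m_q$, whence $|L_q|\leq m_q$.

Conversely, given $L$, index the state variables by $L$ and define subsystem $q$ by
\begin{align}\label{eq:shift}
\dot x_\beta=x_{\beta+\varepsilon_q}\ \text{ if }\beta+\varepsilon_q\in L,\qquad \dot x_\beta=u_\beta\ \text{ otherwise.}
\end{align}
It has one input for each line in direction $\varepsilon_q$ that meets $L$, that is, $|L_q|$ inputs.
The vector of monomials $(z^\beta)_{\beta\in L}$ is annihilated by $R$, so $\cR=\R^n$.
Adding inputs until $\rk B_q=m_q$ preserves this, and Corollary~\ref{cor:main} applies.

The set $L_q$ is the projection of $L$ along the $q$-th axis.
The Loomis--Whitney inequality \cite{LW49} states that the product of the sizes of these projections is at least $|L|^{\ell-1}$, which gives \eqref{eq:LW}.
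If $\ell=2$ and $m_1m_2\geq n$, take the first $n$ points of $\{0,\ldots,m_2-1\}\times\{0,\ldots,m_1-1\}$ in lexicographic order.
\end{proof}

Thus $\lceil\sqrt n\,\rceil$ inputs in each of two subsystems can suffice.
With more inputs, free rectifiability becomes the typical case.
The inequality below is the structural condition used for triangularization in \cite{HaiBra13}, and for $\ell=2$ it reads $m_1+m_2\geq n+1$.
The point of the statement is that the exceptional set of systems does not depend on the spectra.

\begin{cor}
Let $1\leq m_q\leq n$ and $\sum_q(n-m_q)\leq n-1$.
Then all systems with $(A_q,B_q)\in\R^{n\times n}\times\R^{n\times m_q}$ outside a proper algebraic set are freely rectifiable.
\end{cor}
\begin{proof}
Choose integers $e_q\geq n-m_q$ with sum $n-1$, and let $L$ be the cross with centre $0$ and arms $e_q$.
In subsystem $q$ keep $n-m_q$ of the $e_q$ equations $\dot x_\beta=x_{\beta+\varepsilon_q}$ from \eqref{eq:shift}, and give every other state variable its own input.
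Then $R(z)$ has full row rank at every point, since the columns with the indices $\beta+\varepsilon_q$ form a triangular matrix with diagonal entries $-1$.
Fix real points $z^1,\ldots,z^n$ at which the values of $(z^\beta)_{\beta\in L}$ are independent.

The matrix $R(z^i)$ has full row rank if and only if the linear system
\[
(z^i_qI-A_q)x=B_qu_q,\qquad q\in\mathcal I,
\]
in the unknowns $(x,u_1,\ldots,u_\ell)$ has full row rank.
By Cramer's rule, the solutions just found extend to solutions that depend rationally on the entries of all $A_q$ and $B_q$.
Outside a proper algebraic set the ranks remain full and the $n$ vectors $x$ remain independent.
There the $z^i$ form an admissible list of regular points, so condition (v) of Corollary~\ref{cor:main} holds.
\end{proof}

\section{Conclusion}

We have shown that a single rank condition decides whether a switched linear system can be rectified with every family of simple real spectra, provided that the matching of the eigenvalues is part of the design.
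The coefficient space $\cR$ plays the role of the controllable subspace, in that its dimension is the number of distinct real eigenvalues per subsystem that can be prescribed freely.
The input ranks compatible with $\cR=\R^n$ are described by lower sets of lattice points.

Several questions remain open.
Step~4 of Algorithm~\ref{alg:F} may have to inspect up to $(h!)^{\ell-1}$ matchings, and we do not know whether an admissible one can be found in polynomial time.
Our proof gives no bound on the condition number of the eigenvector matrix.
Finally, the examples of Section~\ref{sec:construction} show that multiple eigenvalues, and non-real eigenvalues with real feedback, are subject to further obstructions, which we have not characterized.

\begin{thebibliography}{HGWTR24}

\bibitem[Alo00]{Alo00}
N.~Alon.
Additive Latin transversals.
\emph{Israel J. Math.}, 117:125--130, 2000.

\bibitem[Gan59]{Gan59}
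F.~R. Gantmacher.
\emph{The Theory of Matrices}, Vol.~2.
Chelsea, 1959.

\bibitem[GSHW26]{GSHW26}
H.~Gernandt, P.~Schmitz, M.~C. Honecker, and K.~Worthmann.
Data informativity for robust feedback rectification of switched linear systems.
arXiv:2611.27278, 2026.

\bibitem[Hai16]{Hai16}
H.~Haimovich.
Simultaneous triangularization of switching linear systems: arbitrary eigenvalue assignment and genericity.
\emph{IEEE Trans. Automat. Control}, 61(9):2572--2578, 2016.

\bibitem[HB13]{HaiBra13}
H.~Haimovich and J.~H. Braslavsky.
Sufficient conditions for generic feedback stabilizability of switching systems via Lie-algebraic solvability.
\emph{IEEE Trans. Automat. Control}, 58(3):814--820, 2013.

\bibitem[Hey68]{Hey68}
M.~Heymann.
Comments ``On pole assignment in multi-input controllable linear systems''.
\emph{IEEE Trans. Automat. Control}, 13(6):748--749, 1968.

\bibitem[HGWTR24]{HGWTR24}
M.~C. Honecker, H.~Gernandt, K.~Wulff, C.~Trunk, and J.~Reger.
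Feedback rectifiable pairs and stabilization of switched linear systems.
\emph{Systems Control Lett.}, article 105755, 2024.
Numbering refers to arXiv:2308.10591.

\bibitem[Lib03]{Lib03}
D.~Liberzon.
\emph{Switching in Systems and Control}.
Birkh\"auser, 2003.

\bibitem[LW49]{LW49}
L.~H. Loomis and H.~Whitney.
An inequality related to the isoperimetric inequality.
\emph{Bull. Amer. Math. Soc.}, 55:961--962, 1949.

\bibitem[Mai56]{Mai56}
J.~C. Mairhuber.
On Haar's theorem concerning Chebychev approximation problems having unique solutions.
\emph{Proc. Amer. Math. Soc.}, 7:609--615, 1956.

\bibitem[Moo76]{Moo76}
B.~C. Moore.
On the flexibility offered by state feedback in multivariable systems beyond closed loop eigenvalue assignment.
\emph{IEEE Trans. Automat. Control}, 21(5):689--692, 1976.

\bibitem[RRS06]{RRS06}
V.~R\"odl, A.~Ruci\'nski, and E.~Szemer\'edi.
A Dirac-type theorem for 3-uniform hypergraphs.
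\emph{Combin. Probab. Comput.}, 15:229--251, 2006.

\bibitem[Ser58]{Ser58}
J.-P. Serre.
Modules projectifs et espaces fibr\'es \`a fibre vectorielle.
\emph{S\'eminaire Dubreil}, expos\'e 23, 1957/58.

\bibitem[SGHW26]{SGHW26}
P.~Schmitz, H.~Gernandt, M.~C. Honecker, and K.~Worthmann.
Data informativity for feedback rectification of switched linear systems.
arXiv:2607.19578, 2026.

\bibitem[Won67]{Won67}
W.~M. Wonham.
On pole assignment in multi-input controllable linear systems.
\emph{IEEE Trans. Automat. Control}, 12(6):660--665, 1967.

\end{thebibliography}

\end{document}
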